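# The ratio test as a trigger for Hessian updates in the regularization continuation method: lower bounds and a randomized time step control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization continuation method of Luo and Xiao for linearly constrained optimization keeps its projected Hessian while the ratio of the actual to the predicted reduction stays within a tolerance $\eta$ of one. This paper studies when that test rules out slow convergence with an outdated Hessian. Suppose that the damping factors $\Delta t_k/(1+\Delta t_k)$ lie in $[1-\delta,1]$ with $\delta\le 1/10$. If $\eta\ge\delta^2/4+4\delta^3$, there are smooth strongly convex problems with two degrees of freedom and large condition number $\kappa$ on which every choice of time steps passes the test and needs $\Omega(\kappa\log(1/\epsilon))$ iterations. If $\eta\le\delta^2/4-2\delta^3$, a randomized time step control makes the test reliable for every differentiable convex objective and every positive definite pre-conditioner. Namely, within $O(\delta^{-4}\log(1/(\delta\epsilon)))$ expected steps, either the test fails or the preconditioned gradient falls by the factor $\epsilon$. Randomization is necessary, since in high dimension every deterministic control obeys the above lower bound with all ratios equal to one. We also give lower bounds for the tolerance $1/4$ of the original method, and for that method with its default parameters.

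## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$
and write $P$ for the orthogonal projection onto the null space of $A$. In its ill-posed phase, the regularization continuation method Rcmtr of Luo and Xiao [1] takes damped steps preconditioned by $B=\sigma I+P\nabla^2f\,P$. After each step it computes the trust-region ratio $\rho_k$. If $|1-\rho_k|\le1/4$, it keeps $B$ and doubles the time step. The same test governs Hessian updates in the extension to nonlinear constraints [2]. The convergence theorem of [1] gives no rate, but Remark 4 there expects Newton-like behaviour once the time step is large. This requires the ratio test to notice when $B$ has become a poor pre-conditioner.

Reusing a Hessian or a Jacobian is an old device. Chord and Shamanskii methods update it periodically, or when the residual contracts too slowly [3]. Fan, Huang and Pan [4] use a ratio test together with a cap on the number of reuses. Doikov, Chayti and Jaggi [5] obtain complexity bounds for periodic updates. Lower bounds are known for periodic updates [6] and for the trade-off between gradient and Hessian queries [7]. These results do not say what a long run of good ratios implies. The closest result that we know is the zigzag of steepest descent on a quadratic [8]. When the relative curvatures are $\mu$ and $2-\mu$, that zigzag has unit steps, ratios equal to one and convergence factor $1-\mu$. It depends on a balance that a change of step length destroys, so one may hope that a better time step control repairs the test.

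For damping factors in $[1-\delta,1]$ with $\delta\le1/10$, we show that such a repair is possible on convex problems below the tolerance $\delta^2/4+O(\delta^3)$ and impossible above it (Theorems 1 and 2). No deterministic control achieves it in all dimensions, even with tolerance zero (Theorem 3). With the tolerance $1/4$ of [1], it is impossible under any fixed positive lower bound on the time steps (Theorem 4). Finally, Rcmtr itself can evaluate one Hessian and then converge no faster than the factor $1-2/\kappa$ (Theorem 5).

Several of our tools come from elsewhere. Raydan and Svaiter [9] use random relaxation to break the zigzag. Davis and Drusvyatskiy [10] use the Moreau envelope as a Lyapunov function. Sampling a segment uniformly, so that a difference of values becomes an expected slope, appears in [11]. Theorems 3 and 4 use chain functions, and Theorem 3 a resisting oracle, in the manner of [12].

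Section 2 describes the iteration between two Hessian evaluations and the randomized control. Section 3 analyzes that control. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 The continuation method with a frozen pre-conditioner

### 2.1 The frozen iteration

Let $x_0$ be a feasible point at which $B=\sigma I+P\nabla^2f(x_0)P$ is evaluated. Let the columns of $Z$ be an orthonormal basis of the null space of $A$, and put $\hat f(z)=f(x_0+Zz)$. Then $P\nabla f=Z\nabla\hat f$ and $BZ=Z(\sigma I+\nabla^2\hat f(0))$. So the steps of [1] for problem (1) are the unconstrained steps for $\hat f$. Conversely, an unconstrained example takes the form (1) when we add a coordinate that is constrained to vanish. We therefore work in reduced coordinates and omit $P$.

Write $g_k=\nabla f(x_k)$ and $G_k=g_k^TB^{-1}g_k$, where $B\succ0$. While $B$ is kept, the iteration is
$$x_{k+1}=x_k-\alpha_kB^{-1}g_k,\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k}. \tag{2}$$
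We also allow the limit $\alpha_k=1$. The ratio of [1] is $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$, where
$$\mathrm{ared}_k=f(x_k)-f(x_{k+1}),\qquad \mathrm{pred}_k=\alpha_k\left(1-\frac{\alpha_k}2\right)G_k .$$
We say that step $k$ *passes* if
$$|\mathrm{ared}_k-\mathrm{pred}_k|\le\eta\,\mathrm{pred}_k. \tag{3}$$
Let $T\le\infty$ be the index of the first step that does not pass. This is the first time at which $B$ may change. For $0<\epsilon<1$, put
$$N_\epsilon=\min\bigl\{T,\ \inf\{k:\ G_k\le\epsilon G_0\}\bigr\}.$$
We call the test *reliable* under a time step control if, for each $\epsilon$, the expectation of $N_\epsilon$ is bounded uniformly over all dimensions, all differentiable convex $f$, all $B\succ0$ and all $x_0$.

**Remark 1.** Suppose that $f$ is $\mu$-strongly convex, $B\preceq LI$ and $\eta<1$. Then $G_k\ge2(\mu/L)(f(x_k)-f^*)$. A passing step therefore multiplies $f-f^*$ by at most $1-(1-\eta)\alpha_k\mu/L$. For damping factors bounded away from zero, this is the complexity $O(\kappa\log(1/\epsilon))$ of the gradient method, with $\kappa=L/\mu$. Reliability asks that the dependence on $\kappa$ disappear.

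### 2.2 The randomized time step control

The following control alternates a random damping factor with the smallest one allowed.

> **Algorithm 1.** Randomized time steps between two Hessian evaluations.
>
> **Input:** $x_0$, $B\succ0$, $\delta$, $\eta$. For $k=0,1,2,\ldots$:
>
> 1. If $k$ is even, draw $\alpha_k$ uniformly from $[1-\delta,1]$, independently of the past. If $k$ is odd, set $\alpha_k=1-\delta$.
> 2. Compute $x_{k+1}$ from (2).
> 3. If (3) fails, stop and request a new Hessian.

## 3 Algorithm Analysis

We show that Algorithm 1 makes the test reliable under the following assumption.

**Assumption 1.** The function $f$ is convex and differentiable, $B\succ0$, and
$$0<\delta\le\frac1{10},\qquad 0\le\eta\le\frac{\delta^2}4-2\delta^3 .$$

After the change of variables $x\mapsto B^{1/2}x$, we may take $B=I$. Set
$$\beta=1-\delta,\qquad \theta=\frac{(1-\eta)(1-\delta^2)}2,\qquad \tau=\frac{10}{\delta^2}.$$
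Then $1\ge2\theta\ge1-1.25\delta^2$. For a point $x$, we write $g=\nabla f(x)$ and $G=\|g\|^2$. A passing step from $x$ with $\alpha\in[\beta,1]$ satisfies
$$\theta G\le f(x)-f(x-\alpha g)\le\frac{1+\eta}2\,G. \tag{4}$$

Let $f_\tau(x)=\min_z\{f(z)+\|z-x\|^2/(2\tau)\}$, and let $\hat x$ be the minimizer. The Moreau envelope $f_\tau$ is convex and differentiable [13], and its gradient at $x$ is
$$u=(x-\hat x)/\tau=\nabla f(\hat x).$$
Our Lyapunov function is $V=f-f_\tau$. Convexity of $f_\tau$ gives, for every $z$,
$$V(z)\le V(x)+f(z)-f(x)+u^T(x-z). \tag{5}$$

**Lemma 1.** *We have $\frac\tau2\|u\|^2\le V(x)\le\frac\tau2G$. If the step from $x$ with $\alpha\in[\beta,1]$ passes, then*
$$V(x)\ge0.49\,G,\qquad V(x-\alpha g)\le(1+0.11\delta^2)V(x).$$

**Proof.** The first two bounds follow from $f(x)\ge f(\hat x)+\tau\|u\|^2$ and $f(z)\ge f(x)+g^T(z-x)$. Taking $z=x-\alpha g$ in the definition of $f_\tau$ and using (4), we obtain $V(x)\ge(\theta-1/(2\tau))G\ge0.49G$. From (4) and (5),
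$$V(x-\alpha g)-V(x)\le-\theta G+\|u\|\|g\|\le\frac{\|u\|^2}{4\theta}\le\frac{V(x)}{2\theta\tau}\le0.11\delta^2V(x).\qquad\square$$

Now fix $x$ and consider one pair of steps of Algorithm 1. For $\alpha\in[\beta,1]$, put
$$g_\alpha=\nabla f(x-\alpha g),\qquad y_\alpha=x-\alpha g-\beta g_\alpha,\qquad \ell(\alpha)=g^Tg_\alpha .$$
By convexity, $\ell$ is nonincreasing and $\ell\le G$. Let $S$ be the closed set of those $\alpha$ for which both steps pass, and write its length as $|S|=(1-p)\delta$. A bar denotes the mean over $S$. The next lemma is the place where randomization is used.

**Lemma 2.** *If $p<\delta^2$, then $\bar\ell\le\left(\delta/2+\eta/\delta+0.16\delta^2\right)G$.*

**Proof.** Let $\alpha'=\min S$, and let $\alpha''$ be the largest point of $S$ not exceeding $\alpha'+|S|$. The interval $(\alpha'',\alpha'+|S|]$ lies in $[\beta,1]\setminus S$. Hence $\alpha''-\alpha'\ge(1-2p)\delta$.

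Since $\ell$ is nonincreasing, its mean over $S$ is at most its mean over $[\alpha',\alpha'+|S|]$. That mean is at most its mean over $[\alpha',\alpha'']$. Applying (4) at $\alpha'$ and at $\alpha''$, we obtain
$$\bar\ell\le\frac{f(x-\alpha'g)-f(x-\alpha''g)}{\alpha''-\alpha'}\le\frac{(1+\eta)/2-\theta}{(1-2p)\delta}\,G\le\frac{\delta/2+\eta/\delta}{1-2\delta^2}\,G .$$
The claim follows from $\delta/2+\eta/\delta\le3\delta/4$ and $\delta\le1/10$. $\square$

**Lemma 3.** *For every $x$,*
$$\frac1\delta\int_SV(y_\alpha)\,d\alpha\le\left(1-\frac{\delta^4}{32}\right)V(x).$$

**Proof.** If $p\ge\delta^2$, Lemma 1 bounds the left side by $(1-\delta^2)(1+0.11\delta^2)^2V(x)$, which is enough.

Assume that $p<\delta^2$. Let $\bar V$ and $\bar g$ be the means of $V(y_\alpha)$ and $g_\alpha$, so that $\bar\ell=g^T\bar g$. Since $V\ge0$, it suffices to bound $\bar V$.

Monotonicity of $\nabla f$ between $\hat x$ and $x$ gives
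$$u^Tg-\|u\|^2\ge0. \tag{6}$$
In particular, $0\le u^Tg\le G$. Monotonicity between $\hat x$ and $x-\alpha g$ gives $(g_\alpha-u)^T(\tau u-\alpha g)\ge0$. Thus
$$\tau(u^Tg_\alpha-\|u\|^2)\ge\alpha(\ell(\alpha)-u^Tg)\ge\ell(\alpha)-G,$$
and averaging yields
$$u^T\bar g-\|u\|^2+(G-\bar\ell)/\tau\ge0. \tag{7}$$

The mean of $\alpha$ over $S$ is at most $a=1-\delta/2+\delta^3/2$. So (4), (5) and Jensen's inequality give
$$\bar V-V(x)\le-\theta G-\theta\|\bar g\|^2+a\,u^Tg+\beta\,u^T\bar g. \tag{8}$$

Put $r=\sqrt{2\theta}$ and $q=1+(a+\beta)/2-r$. Then $0\le1-r\le0.63\delta^2$. The numbers $\nu_1=2q-a$ and $\nu_2=2r-\beta$ are positive, their sum is $2$, and $\nu_2\le1.1$. We add $\nu_1$ times (6) and $\nu_2$ times (7) to the right side of (8). The terms containing $u$ become
$$2u^T(qg+r\bar g)-2\|u\|^2\le\tfrac12\|qg+r\bar g\|^2 .$$
Since $r^2/2=\theta$, the terms in $\|\bar g\|^2$ cancel, and
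$$\bar V-V(x)\le\left(\frac{q^2-r^2}2+\frac{\nu_2}\tau\right)G+\left(qr-\frac{\nu_2}\tau\right)\bar\ell. \tag{9}$$

We have $q-r\le-\frac34\delta+1.285\delta^2<0$ and $(q+r)/2\ge1-\frac38\delta$. Hence $(q^2-r^2)/2\le-\frac34\delta+1.57\delta^2$. Moreover, $\nu_2/\tau\le0.11\delta^2$ and $0<qr-\nu_2/\tau<1$. Substituting these bounds and Lemma 2 into (9), we obtain
$$\bar V-V(x)\le\left(-\frac\delta4+\frac\eta\delta+1.84\delta^2\right)G\le-0.16\delta^2G .$$
Finally, $G\ge2V(x)/\tau=\delta^2V(x)/5$ by Lemma 1. $\square$

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $k\ge0$,*
$$\mathbb E\left[G_k\mathbf 1_{\{T>k\}}\right]\le\frac{11}{\delta^2}\left(1-\frac{\delta^4}{32}\right)^{\lfloor k/2\rfloor}G_0. \tag{10}$$
*Consequently, $\mathbb E N_\epsilon=O\bigl(\delta^{-4}\log(1/(\delta\epsilon))\bigr)$ with an absolute constant.*

**Proof.** Conditioning on the past and applying Lemma 3 to each pair of steps, we obtain
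$$\mathbb E\left[V(x_{2j})\mathbf 1_{\{T\ge2j\}}\right]\le(1-\delta^4/32)^jV(x_0).$$
Let $j=\lfloor k/2\rfloor$. On the event $T>k$, Lemma 1 gives $0.49G_k\le V(x_k)\le1.002V(x_{2j})$. It also gives $V(x_0)\le5G_0/\delta^2$. This proves (10).

By Markov's inequality,
$$\Pr(N_\epsilon>k)\le\min\left\{1,\ 11\delta^{-2}\epsilon^{-1}(1-\delta^4/32)^{\lfloor k/2\rfloor}\right\}.$$
Summing over $k$ proves the second claim. $\square$

## 4 Lower Bounds

Fix a shift $\sigma\in[0,1/2]$. We call $(f,x_0)$ a *$(\mu,L)$-instance* if $f\in C^\infty$, its minimizer is $0$, and
$$\tfrac\mu2I\preceq\nabla^2f(x)\preceq LI\ \text{ for all }x,\qquad \sigma I+\nabla^2f(x_0)=I .$$
Thus $B=I$ is the regularized Hessian at the starting point, and $f$ satisfies the bounded Hessian assumption of [1]. Steps with $B=I$ also satisfy the sufficient descent condition of [1]. The next lemma allows us to arrange the Hessian at $x_0$ last.

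**Lemma 4.** *Let $f\in C^\infty$ satisfy $\mu I\preceq\nabla^2f\preceq L_0I$ with $\mu\le1/2$ and $L_0\ge1$. We can change $f$ in an arbitrarily small neighbourhood of $x_0$, keeping $f(x_0)$ and $\nabla f(x_0)$, so that $f\in C^\infty$, $\nabla^2f(x_0)=(1-\sigma)I$ and $\frac\mu2I\preceq\nabla^2f\preceq2L_0I$.*

**Proof.** Let $D=(1-\sigma)I-\nabla^2f(x_0)$ and $z=x-x_0$. Take a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Add $\frac12\zeta(\omega\ln\|z\|)\,z^TDz$ to $f$. This term is smooth and is supported in $\|z\|\le e^{-1/\omega}$. On that ball, the new Hessian is
$$(1-\zeta)\nabla^2f(x_0)+\zeta(1-\sigma)I+o(1),$$
uniformly as $\omega\downarrow0$. A small $\omega$ gives the claim. $\square$

In Theorems 2–4, the objective values at the later iterates and at the origin lie below $f(x_0)$ by a fixed amount. The modification in Lemma 4 therefore affects none of these points.

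### 4.1 Tolerances above the threshold

**Theorem 2.** *There is an absolute constant $L$ with the following property. Let $0<\delta\le1/10$, let $\mu>0$ be sufficiently small in terms of $\delta$, and let $N\ge1$. Then there is a $(\mu,L)$-instance on $\mathbb R^2$ such that, for every sequence $\alpha_k\in[1-\delta,1]$,*
$$|1-\rho_k|\le\frac{\delta^2}4+4\delta^3\qquad(0\le k<N),$$
$$G_k\ge\tfrac13(1-3\mu)^kG_0,\qquad x_k-\nabla^2f(x_k)^{-1}g_k=0\qquad(1\le k\le N). \tag{11}$$

The last identity says that a Newton step with a fresh Hessian, taken at any of these iterates, would solve the problem exactly.

**Proof.** *The function.* By rounding the corners of the $\ell_1$ ball, choose a norm $\nu$ on $\mathbb R^2$ that is smooth away from $0$ and satisfies $\nu(w,s)=|w|+|s|$ when $1/2\le|w/s|\le2$. Choose a smooth convex $\chi$ that vanishes on $(-\infty,1/4]$ and equals $z^2/2$ on $[1,\infty)$. Then $\chi\circ\nu$ is smooth and convex. Its Hessian is bounded, because it is homogeneous of degree two outside a compact set.

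Put
$$c=\frac\delta4,\qquad\lambda=\frac1{1-c},\qquad\Gamma=1-c+3c^2,\qquad\gamma=\frac\Gamma{2\lambda},$$
$$f(t,w)=\frac\mu2(t^2+w^2)+\lambda\,\chi\bigl(\nu(w,\gamma\mu t)\bigr).$$
Its minimizer is $0$, and $\mu I\preceq\nabla^2f\preceq L_0I$ with $L_0$ absolute.

Define $u=\mu t$ and $p=\lambda(|w|/u+\gamma)$. Let $R$ be the region where $u\ge2$ and $1-\delta-\delta^2\le p\le1+\delta^2$. On $R$ we have $|w|/(\gamma u)=2p/\Gamma-1\in(1/2,2)$ and $\nu=up/\lambda>1$. Thus, near every point of $R$,
$$f=\frac\mu2(t^2+w^2)+\frac\lambda2(|w|+\gamma\mu t)^2 .$$
This is locally a quadratic form, which gives the Newton identity in (11) on $R$.

*Invariance.* Consider a step from $R$ with $\alpha=1-e$, where $0\le e\le\delta$. The gradient is $u\bigl(1+O(\mu),\ \operatorname{sgn}(w)\,p+O(\mu)\bigr)$. Hence
$$u_+=u\bigl(1-\alpha\mu+O(\mu^2)\bigr),\qquad -\operatorname{sgn}(w)\,w_+=u\bigl(\gamma+(c-e)p+O(\mu)\bigr)>0 .$$
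The new value of $p$ is therefore $p'+O(\mu)$, where $p'=\Gamma+\lambda(c-e)p$. Writing $p=1+y$, we have
$$p'=1-e+\varrho,\qquad \varrho=3c^2+\lambda(c-e)(y+c).$$
Since $|c-e|\le0.75\delta$ and $|y+c|\le0.85\delta$, we get $|\varrho|\le0.85\delta^2$. So the range of $p$ is preserved for small $\mu$, and $u_+^2\ge(1-3\mu)u^2$.

Start with $p=1$ and $u_0=2(1-3\mu)^{-N/2}$. Then $x_0,\ldots,x_N\in R$. The bounds $G_k\ge u_k^2$ and $G_0\le3u_0^2$ complete the proof of (11).

*The ratio.* Up to $O(\mu)$, we have
$$\frac{2\,\mathrm{pred}}{u^2}=(1-e^2)(1+p^2),\qquad \frac{2\,\mathrm{ared}}{u^2}=2(1-e)+(1-c)(p^2-p'^2).$$
The difference of the two right sides is
$$-e^2p^2+2(1-e)\varrho+\varrho^2+c(p^2-p'^2)=E_2+E_3,$$
where
$$E_2=\frac{\delta^2}2-e^2+y(\delta-2e),$$
$$E_3=-e^2(p^2-1)+2(\lambda-1)(c-e)(y+c)-2e\varrho+\varrho^2+c\bigl(y^2-(p'-1)^2-2\varrho\bigr).$$

The function $E_2$ is affine in $y$. It equals $\delta^2/2-e^2$ at $y=0$ and $\delta^2/2-(\delta-e)^2$ at $y=-\delta$. Since $y$ lies within $\delta^2$ of $[-\delta,0]$, we get $|E_2|\le\delta^2/2+\delta^3$. The five terms of $E_3$ are bounded in absolute value by $2.2$, $0.33$, $1.7$, $0.08$ and $0.73$ times $\delta^3$. Also, $(1-e^2)(1+p^2)\ge2(1-1.2\delta)$. Therefore
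$$|1-\rho|\le\frac{\delta^2/4+3.05\delta^3}{1-1.2\delta}+O(\mu)\le\frac{\delta^2}4+3.81\delta^3+O(\mu).$$
We take $\mu$ small and apply Lemma 4. $\square$

Theorems 1 and 2 together locate the threshold.

**Corollary 1.** *For $0<\delta\le1/10$, let $\eta^*(\delta)$ be the supremum of the tolerances for which some control with values in $[1-\delta,1]$, possibly randomized, makes the test reliable. Then*
$$\frac{\delta^2}4-2\delta^3\le\eta^*(\delta)\le\frac{\delta^2}4+4\delta^3 .$$

### 4.2 Deterministic time step controls

A deterministic control chooses $\alpha_k$ as an arbitrary function of $B$ and of the data $x_j,f(x_j),g_j$ with $j\le k$.

**Theorem 3.** *There are absolute constants $L,\mu_0>0$ with the following property. For every $0<\mu\le\mu_0$, every $N\ge1$ and every deterministic control with values in $[0.9,1]$, there is a $(\mu,L)$-instance on $\mathbb R^{N+3}$ for which (11) holds and $\rho_0=\cdots=\rho_{N-1}=1$.*

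**Proof.** Let $e_0,\ldots,e_{N+2}$ be the standard basis, and put $a_j=(3e_{j+1}-e_j)/\sqrt{10}$ for $0\le j\le N$. These unit vectors satisfy $a_j^Ta_{j+1}=-0.3$, and all other pairs are orthogonal. We construct
$$f(x)=\frac\mu2\|x\|^2+\sum_{j=0}^N\phi_j(a_j^Tx),$$
where each $\phi_j$ is smooth and convex and vanishes on $(-\infty,0]$. The minimizer of $f$ is $0$.

Write $u_k=\mu\|x_k\|$ and $z_k=a_k^Tx_k$. We define numbers $p_k$ along the run and maintain
$$a_j^Tx_k<0\ \ (j<k),\qquad a_j^Tx_k=0\ \ (j>k),\qquad 0.24\le\frac{z_k}{u_k}\le0.31,\qquad0.89\le p_k\le1.01. \tag{12}$$
These conditions hold for $p_0=1$ and $x_0=-0.3\sqrt{10}\,e_0+te_{N+2}$, with $t$ chosen so that $u_0=1$.

*The answer at $x_k$.* For $s=1/8$ and $s=7/8$, fix a smooth convex function $\chi_s$ with bounded second derivative that vanishes on $(-\infty,0]$ and satisfies
$$\chi_s(1)=s,\qquad \chi_s'(1)=\chi_s''(1)=1 .$$
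Convex combinations give such a $\chi_s$ for every $s\in[1/8,7/8]$. By (12), the number $s_k=(p_k^2-0.7)u_k/(2p_kz_k)$ lies in this interval. Define $\phi_k(z)=p_ku_kz_k\,\chi_{s_k}(z/z_k)$. Whatever the later $\phi_j$ are, (12) gives
$$f(x_k)=\frac\mu2\|x_k\|^2+\frac{p_k^2-0.7}2u_k^2,\qquad g_k=\mu x_k+p_ku_ka_k,\qquad\nabla^2f(x_k)x_k=g_k. \tag{13}$$

*The next iterate.* The control now selects $\alpha=\alpha_k$, and
$$x_{k+1}=(1-\alpha\mu)x_k-\alpha p_ku_ka_k .$$
We have $\mu x_k^Tg_k=u_k^2(1+O(\mu))$ and $G_k=u_k^2(1+p_k^2+O(\mu))$. Hence
$$\frac\mu2\left(\|x_k\|^2-\|x_{k+1}\|^2\right)=u_k^2(\alpha+O(\mu)),\qquad(1-3\mu)u_k^2\le u_{k+1}^2\le u_k^2 .$$
We define $p_{k+1}>0$ by requiring that the value in (13) at index $k+1$ equal $f(x_k)-\mathrm{pred}_k$. This makes $\rho_k=1$ and gives
$$p_{k+1}^2=\alpha^2+(1-\alpha)^2p_k^2+O(\mu).$$
The main term lies in $[0.81,1]$, so $p_{k+1}$ exists and satisfies (12) for small $\mu$.

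Next, $z_{k+1}=0.3\alpha p_ku_k$ with $0.801\le\alpha p_k\le1.01$, which gives the bounds on $z_{k+1}/u_{k+1}$. Furthermore,
$$a_k^Tx_{k+1}\le(0.31-0.801)u_k\le-0.49u_k .$$
For $k\ge1$, the same bound at the previous step gives
$$a_{k-1}^Tx_{k+1}\le(-0.49+0.303+O(\mu))u_k<0 .$$
All other products $a_j^Tx_k$ are multiplied by $1-\alpha\mu$. This closes the induction.

The functions $\phi_k''$ are bounded by an absolute constant, and $\sum_ja_ja_j^T\preceq1.6I$. So $\nabla^2f$ is bounded by an absolute constant. Finally, $G_k\ge u_k^2$ and $G_0\le3$, which together with (13) give (11). Lemma 4 completes the construction. $\square$

### 4.3 The tolerance $1/4$

For the tolerance used in [1], a wider range of time steps does not help.

**Theorem 4.** *For every $\alpha_{\min}\in(0,1]$, there are $L,\omega>0$ with the following property. For $0<\mu\le\omega$ and $N=\lfloor\omega/\mu\rfloor$, there is a $(\mu,L)$-instance on $\mathbb R^{2N+6}$ such that every sequence $\alpha_k\in[\alpha_{\min},1]$ gives $|1-\rho_k|\le1/4$ and $G_k\ge G_0/2$ for $0\le k<N$.*

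**Proof.** Consider
$$\Psi(\alpha)=\frac{\gamma^2-\alpha/2}{(1-\alpha/2)(1+\gamma^2)} .$$
For $\gamma^2=1/3$, it decreases strictly from $1/4$ to $-1/4$ on $[0,1]$. Also, $\Psi(1)$ increases with $\gamma^2$. So we can fix $\gamma$ slightly above $1/\sqrt3$ such that $|\Psi|<1/4$ on $[\alpha_{\min},1]$.

Let $0<\omega\le\alpha_{\min}/4$, and put $b_j=\omega(e_{j+1}-\omega e_j)\in\mathbb R^{N+3}$. Then $\|b_j\|^2\ge\omega^2$ and $b_j^Tb_{j+1}=-\omega^3$. Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, and of slope one on $[\alpha_{\min}\omega^3,\infty)$. For $y,w\in\mathbb R^{N+3}$, define
$$f(y,w)=\frac\mu2\|y\|^2+\frac12\|w\|^2+\sum_{j=0}^N\chi\left(b_j^Ty+\gamma e_j^Tw\right).$$
Its Hessian is bounded in terms of $\alpha_{\min}$ and $\omega$ alone. Start from $w_0=0$ and $y_0=-\omega e_0+te_{N+2}$, with $t$ chosen so that $\mu\|y_0\|=1$.

We claim that only term $k$ of the sum is active at step $k$, and that it has slope one. As long as this holds,
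$$y_{k+1}=(1-\alpha_k\mu)y_k-\alpha_kb_k,\qquad w_{k+1}=(1-\alpha_k)w_k-\alpha_k\gamma e_k .$$
Thus $e_j^Tw_k\le0$ for all $j$, with equality for $j\ge k$. Also, $b_j^Ty_k=0$ for $j>k$, and $b_k^Ty_k\in[\alpha_{\min}\omega^3,\omega^3]$. For the earlier terms,
$$b_j^Ty_{j+1}\le\omega^3-\alpha_{\min}\omega^2\le-3\omega^3,\qquad b_j^Ty_{j+2}\le-3(1-\mu)\omega^3+\omega^3<0,$$
and later steps preserve this sign. The claim follows by induction.

For $k\le N$, we have $\mu\|y_k\|=1+O(\omega)$. Writing $\alpha=\alpha_k$, we obtain
$$G_k=1+\gamma^2+\|w_k\|^2+O(\omega),$$
$$\mathrm{ared}_k=\alpha+\alpha\left(1-\frac\alpha2\right)\|w_k\|^2-\frac{\alpha^2\gamma^2}2+O(\omega).$$
Hence $\mathrm{pred}_k-\mathrm{ared}_k=\alpha(\gamma^2-\alpha/2)+O(\omega)$, and so $|1-\rho_k|\le|\Psi(\alpha)|+O(\omega/\alpha_{\min})$. We fix $\omega$ small and apply Lemma 4. $\square$

### 4.4 A complete run of Rcmtr

The instances above begin at a Hessian evaluation, and their third derivatives are not uniformly bounded. The last example has neither restriction. It leads Rcmtr from its first iteration into the zigzag of [8].

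**Theorem 5.** *Run Algorithm 1 of [1] with its default parameters, but without its two stopping tests. For every sufficiently small $\mu>0$, there are a problem (1) with two degrees of freedom and a starting point such that the following hold.*

1. *The reduced objective is $C^\infty$, its Hessian has eigenvalues in $[1500\mu,3000]$, and its third derivatives are bounded independently of $\mu$.*
2. *The algorithm evaluates exactly one Hessian, and $\|P\nabla f(x_k)\|\ge750(1-\mu)^k$ for all $k$.*

**Proof.** Let $\Lambda=1500$ and $\lambda=1-0.16/\Lambda$. The reduced objective is $\Lambda(\psi(t)+\phi(w))$, with smooth functions chosen as follows.

- The function $\phi$ is even, and $1/4\le\phi''\le2$. We have $\phi'(w)=(2-\mu)w$ on $[0,1]$ and $\phi'(w)=\lambda(w+1/2)$ on $[2,\infty)$.
- We have $\psi'(t)=\mu t+\zeta(t-1/\mu)$. Here $\zeta$ vanishes on $(-\infty,0]$, satisfies $0\le\zeta\le0.1$ and $0\le\zeta'\le1$, and has slope $\lambda-\mu$ on $[0.04,0.06]$.

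These functions can be chosen with third derivatives bounded independently of $\mu$, which gives the first statement.

For $k\ge4$, put $\Delta t_k=2^{k-4}/1600$ and $\alpha_k=\Delta t_k/(1+\Delta t_k)$. We fix a large integer $K$ first and then take $\mu$ small. Define $x_4=(t_4,w_4)$ by
$$t_4=\frac1\mu+0.05,\qquad\left(w_4+\frac12\right)\prod_{k=4}^{K-1}(1-\alpha_k\lambda)=3 .$$
Choose $x_0$ with $x_0-g_0/801=x_4$, where $t_0\in[t_4,t_4+3]$ and $w_0<-2$. Such a $t_0$ exists by the intermediate value theorem. The equation for $w_0$ is linear, and $w_0\to-\infty$ as $K\to\infty$.

*Iterations 0 to 3.* Halving $\Delta t_0=10^{-2}$ gives the damping factors $1/101$, $1/201$, $1/401$ and $1/801$. As $K\to\infty$, the ratio of the trial step $-\alpha g_0$ tends to $(1-\alpha\Lambda\lambda/2)/(1-\alpha/2)$, uniformly in small $\mu$. The first three limits are negative, and the fourth lies in $(0.06,0.07)$. So the algorithm rejects three steps, accepts the fourth, and halves the time step each time.

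Now $\Delta t_4=1/1600<10^{-3}$. The algorithm enters its ill-posed phase and evaluates the Hessian at $x_4$. The objective is quadratic within distance $0.01$ of $x_4$, so the difference formula of [1] is exact. The reduced pre-conditioner is $(0.16+\Lambda\lambda)I=\Lambda I$.

It remains to show that every later step passes with $\eta=1/4$. Each step is then accepted, $B$ is kept, and the time step doubles as prescribed above. Write $u_k=\psi'(t_k)$ and $v_k=\phi'(w_k)$. Taylor's theorem gives
$$|1-\rho_k|\le\frac{|(1-c_t)u_k^2+(1-c_w)v_k^2|}{u_k^2+v_k^2}, \tag{14}$$
where $c_t$ and $c_w$ are values of $\psi''$ and $\phi''$ along the step.

*Iterations $4\le k<K$.* Here $w_k>w_{k+1}\ge5/2$, so $c_w=\lambda$ and $v_k\ge3\lambda$. Also $0<u_k\le1.2$ and $|1-c_t|\le1$. The right side of (14) is therefore below $0.14$. At the end of this stage, $w_K=5/2$, $t_K<1/\mu$ and $u_K=\mu t_K=1-O(K\mu)$.

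*Iteration $K$.* This step moves $w$ to within $10^{-3}$ of $-1/2$. After division by $\Lambda$, the predicted reduction is within $0.05$ of $5$. The actual reduction is within $0.05$ of $1+\int_{1/2}^{5/2}\phi'$. Since $\phi'$ is increasing, this integral lies in $[4.1,4.7]$. So the step passes.

*Iterations $k>K$.* From now on $|w_k|<1$ and $0<t_k<1/\mu$, so $c_t=\mu$ and $c_w=2-\mu$. Each step multiplies $|v_k|/u_k$ by
$$1-\frac{2(1-\alpha_k)}{1-\alpha_k\mu}.$$
The sum $\sum_{k>K}(1-\alpha_k)$ tends to zero as $K\to\infty$. Hence $|v_k|/u_k$ stays in $[0.99,1.01]$, and every step passes by (14).

Finally, $u_k\ge1/2$ for $k\le K$, and $u_{k+1}\ge(1-\mu)u_k$ for $k\ge K$. This proves the gradient bound. $\square$

## 5 Conclusions

A long run of ratios close to one does not show that a frozen Hessian is still useful. For convex problems and damping factors in $[1-\delta,1]$ with $\delta\le1/10$, a time step control can make the ratio test reliable only if the control is randomized and the tolerance is at most $\delta^2/4+O(\delta^3)$. Algorithm 1 attains this threshold. The tolerance of Rcmtr lies far above it, and Theorem 5 shows that the convergence theorem of [1] cannot be strengthened to a Newton-like rate, even for smooth strongly convex problems.

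Theorem 1 concerns the run between two Hessian evaluations. It does not bound the number of evaluations, and its constants are large. In an implementation, the simpler remedy is to monitor the contraction of $G_k$ as well, in the way that chord methods monitor the residual [3]. The best dependence of the rate on $\delta$ and the exact threshold for wide ranges of time steps remain open.

## References

1. X.-L. Luo, H. Xiao, The regularization continuation method with an adaptive time step control for linearly constrained optimization problems, arXiv:2106.01122.
2. X.-L. Luo, H. Xiao, S. Zhang, The regularization continuation method for optimization problems with nonlinear equality constraints, arXiv:2303.14692.
3. C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, 1995.
4. J. Fan, J. Huang, J. Pan, An adaptive multi-step Levenberg–Marquardt method, *J. Sci. Comput.* 78 (2019).
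5. N. Doikov, E. M. Chayti, M. Jaggi, Second-order optimization with lazy Hessians, ICML, 2023.
6. X. Zhang, L. Chen, C. Liu, J. Zhang, Near-optimal convex optimization with lazy second-order oracles, arXiv:2610.03222.
7. W. Wu et al., Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension, arXiv:2610.22208.
8. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959).
9. M. Raydan, B. F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, *Comput. Optim. Appl.* 21 (2002).
10. D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019).
11. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, ICML, 2020.
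12. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
13. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* 93 (1965).
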